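# An Approximation Scheme for Long-Term Task Offloading with One-Bit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task offloaded to a fog node lengthens that node's queue and makes it less happy with later tasks. Bandit algorithms for offloading leave this effect out of their benchmark, which is the best choice in the current slot. We study the long-term problem for $K$ heterogeneous FIFO nodes with unbounded buffers, local traffic and random channels. For every $\varepsilon>0$, we give a policy whose average happiness is within $\varepsilon$ of the best adaptive policy. It uses $O(K)$ operations per slot plus a constant independent of $K$. No constant depends on the service rates, the local loads or the mixing times. The result covers logit feedback, and the feedback rule can be learned from the bits at a cost polynomial in $K$. In contrast, the per-slot benchmark can lose almost all of the achievable happiness.

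## 1. Introduction

Fog computing lets a device hand its tasks to nearby nodes. These helpers differ in speed and preference, and they have work of their own. Zhao, Zhu, Yang and Luo [1] modeled each helper as a FIFO queue that answers a task with one bit, happy or unhappy. The bit follows a logit model whose features include the queue length. Their stated goal was to maximize long-term happiness. They replaced it by a per-slot problem, noted that the two differ, and solved the latter with the method of [2].

Sharper logistic bandit bounds, such as [3], keep the per-slot benchmark. Contextual queueing bandits [4] account for queue dynamics, but they learn service rates for a central queue. The long-term problem of [1] is instead one of admission and routing to parallel queues, a subject that goes back to Naor [5]. For heterogeneous stations, with or without local traffic, the standard solutions are index heuristics [6, 7]. A recent indexability result for partially observed queues leaves local traffic to future work [8].

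The problem is also a restless bandit, and these are PSPACE-hard in general [9]. Policies based on Whittle's relaxation [10] can be near-optimal when many arms are played in each slot [11]. Here only one is played, and the relaxation has a constant gap. For one play per slot, there are constant-factor algorithms for special classes [12], and an approximation scheme for rewards that recover concavely with the time since the last play [13]. Approximation schemes also exist for matching queues with abandonment, on networks of constant size or fixed Euclidean dimension [14]. These results do not cover our model. Its state space is infinite, and local traffic near capacity makes its mixing time arbitrarily large.

To our knowledge, we give the first approximation scheme for this routing problem. There are three contributions. First, we reach the long-term optimum up to $\varepsilon$ in time linear in $K$, uniformly over all rates. The policy only joins queues whose length is below a constant. Second, without task types and channel states the guarantee is multiplicative. This case includes the classical objective of a reward minus a convex delay cost. Third, we retain the additive guarantee when the feedback rule is unknown.

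Separating a small dynamic part from a fluid part is an idea from [13, 14]. We also use shifting [15], drift-plus-penalty control [16] and tensorization of maximal correlation [17]. The main new point is that the queues need not mix. The delay caused by joining a short queue usually disappears quickly at any load. Moreover, the configuration of the *short* queues decorrelates at a rate independent of the loads and of $K$.

Sections 2 and 3 set up the problem. Section 4 gives the algorithm and its guarantees, Section 5 gives two examples, and Section 6 concludes. Proofs are in the Appendix.

*Notations:* $a^+=\max(a,0)$, $\sigma(a)=1/(1+e^{-a})$, $\mathbb 1\{\cdot\}$ is the indicator, and $\operatorname{sd}$ is the standard deviation. $O(\cdot)$ hides only absolute factors. Arithmetic operations and draws from the model's distributions have unit cost.

## 2. System Model

There is one task node and there are $K$ helper nodes. In slot $t$ a task of type $z^{(t)}$ arrives, and node $i$ has channel state $\xi_i^{(t)}$. The context of node $i$ is $x_i^{(t)}=(z^{(t)},\xi_i^{(t)})$. Every possible value of a type or a channel state has probability at least $\nu>0$.

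The task node sees all contexts and all queue lengths $Q_i^{(t)}$. It then chooses $I_t\in\{0,1,\dots,K\}$, where $0$ means that the task is discarded. Queues start empty and evolve as
$$Q_i^{(t+1)}=\big(Q_i^{(t)}+\mathbb 1\{I_t=i\}+\Delta_i^{(t)}\big)^+. \tag{1}$$
The increment $\Delta_i^{(t)}$ is $+1$ (a local arrival) with probability $\lambda_i$, is $-1$ (a service) with probability $\mu_i$, and is $0$ otherwise. We only require that the *spare capacity* $c_i=\mu_i-\lambda_i$ be positive. All types, channel states and increments are independent, and their laws are known and constant in time.

The feedback is $y^{(t)}\in\{0,1\}$, with $1$ meaning happy. A discarded task gives $0$. If $I_t=i$, then, given everything observed so far,
$$\Pr[y^{(t)}=1]=h_i\big(Q_i^{(t)},x_i^{(t)}\big).$$
We assume that $h_i(q,x)$ is nonincreasing in $q$ and tends to $0$. Put $g_i(q,x)=h_i(q,x)/h_i(0,x)$. We also assume that, for some $\kappa\ge1$,
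$$g_i(kq,x)\le\kappa\, g_i(q,x')^k \tag{2}$$
for all integers $k\ge1$, $q\ge0$ and all contexts $x,x'$ at which $g_i$ is defined. In words, once happiness starts to fall, it keeps falling.

Without contexts, every log-concave rule satisfies (2) with $\kappa=1$. Examples are probit rules, hard thresholds, and the positive part of a reward minus a convex cost. With contexts, the main example is the logit model of [1], with the queue length left unnormalized:
$$h_i(q,x)=\sigma\big(a_i+\mathbf w_i^\top\boldsymbol\phi_i(x)-b_iq\big),\qquad \|\mathbf w_i\|,\|\boldsymbol\phi_i(x)\|\le1 .$$
Here $a_i\in\mathbb R$ and $b_i>0$ are arbitrary. Since $\ln\sigma$ is concave, increasing and 1-Lipschitz, (2) holds with $\kappa=e^2$.

## 3. Problem Formulation

The long-term optimum, corresponding to problem (4) of [1], is
$$\mathrm{OPT}=\sup\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^Ty^{(t)}.$$
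The supremum is over all randomized, history-dependent policies that know the model. The per-slot substitute is the *myopic policy*, which picks $I_t\in\arg\max_i h_i(Q_i^{(t)},x_i^{(t)})$.

Two obstacles separate these problems. The joint state space is exponential in $K$ even if the queues are truncated. Also, queue $i$ needs on the order of $\mu_i/c_i^2$ slots to forget its state, and we assume no bound on this quantity.

Fix $0<\varepsilon<1/2$. From now on, a *constant* is a computable function of $(\varepsilon,\nu,\kappa)$ alone.

## 4. Online Task Offloading

### 4.1 Lookahead with Priced Pools

The algorithm plans exactly over short blocks for the nodes at which timing matters. The other nodes are merged into a few pools, whose capacity is sold to the planner at a price. The input includes estimates $\hat h_i\in[0,1]$ such that
$$|\hat h_i(q,x)-h_i(q,x)|\le\varepsilon\qquad\text{for all } i,\ x \text{ and } q\le B, \tag{3}$$
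where $B$ is a constant defined below.

**Shadow queues.** Equation (1) reveals $\Delta_i^{(t)}$ unless the queue is empty, receives nothing and stays empty. In that case the task node samples $\Delta_i^{(t)}$ from its law conditioned on being nonpositive. This preserves the joint law, so we treat the increments as observed.

Let $\rho_i=\lambda_i/\mu_i$ and $\pi_i(q)=(1-\rho_i)\rho_i^q$. Draw independent $U_i^{(1)}\sim\pi_i$, and set $U_i^{(t+1)}=(U_i^{(t)}+\Delta_i^{(t)})^+$. These *shadow queues* are stationary, independent and unaffected by the policy.

Node $i$ produces a *token* in slot $t$ if $U_i^{(t)}=0$ and $\Delta_i^{(t)}=-1$. This has probability $c_i$. Its *debt* starts at zero and obeys
$$D_i^{(t+1)}=\big(D_i^{(t)}+\mathbb 1\{I_t=i\}-\mathbb 1\{\text{token in slot }t\}\big)^+ .$$
The sum $\bar Q_i=U_i+D_i$ satisfies (1), so $Q_i\le\bar Q_i$ at all times. If tasks join node $i$ only when $\bar Q_i=0$, then $D_i^{(t)}+\mathbb 1\{I_t=i\}\le1$. In that case
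$$\text{every token leaves }\bar Q_i=0. \tag{4}$$

**Constants.** Let
$$n_1=\lceil\nu^{-1}\ln(1/\varepsilon)\rceil,\quad J=\lceil(1+1/\varepsilon)^{1/\nu}\rceil,\quad C=J(n_1+1),\quad \delta=\frac{\varepsilon}{Jn_1},\quad G=J+\frac C\delta .$$
Define $\psi_m(r,n)=\min_{k\in\mathbb N}(r/k+mk^2/n)$, which tends to $0$ as $n\to\infty$. Given $m$, choose in turn the least positive integers $\ell,L,V,W,M$ such that
$$\begin{aligned}
&4m^3\big(1/\ell+\psi_m(m,\ell)\big)\le\varepsilon, \qquad\text{and put } H=\ell^2,\ N=m+H,\\
&2mN^3\psi_m(N,2LH)\le(\varepsilon/G)^2,\\
&V\ge GL(1+C)^2H/\varepsilon,\\
&H\mid W\quad\text{and}\quad 2GV+(G+Jn_1)\sqrt{3C}\,W^{3/4}\le\varepsilon W,\\
&M\ge18CW/\varepsilon .
\end{aligned}\tag{5}$$
Write $M=M(m)$, and note that $M\ge\max(m,4W,1/\delta)$. Let $k_0$ be the least integer with $\kappa(1-\varepsilon)^{k_0}\le\varepsilon$. The *scales* are $m_1,\dots,m_{\lceil C/\varepsilon\rceil}$, where $m_1=1$ and $m_{j+1}=k_0M(m_j)$. Let $B$ be the value of $M$ at the last scale.

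**Classes.** Put $v_i(z)=\varepsilon\lfloor\max_\xi\hat h_i(0,(z,\xi))/\varepsilon\rfloor$. A channel state attaining this maximum is *best* for $z$ at node $i$. Nodes with the same function $v_i$ form a class, so there are at most $J$ classes. If a class has total spare capacity above $n_1+1$, trim it to a subset with total in $[n_1,n_1+1]$. The kept nodes then satisfy $\sum_ic_i\le C$.

**Pools.** At scale $m$, give each kept node the first of these labels that applies:

- *slow*, if $\mu_i<1/M$;
- *flat*, if $\hat h_i(M,x)\ge\hat h_i(0,x)-3\varepsilon$ for all $x$;
- *steep*, if $\mu_i\ge1/m$ and $\hat h_i(m,x)\le2\varepsilon$ for all $x$.

Fix a scale at which the unlabeled nodes have total spare capacity at most $\varepsilon$, and ignore those nodes. Lemma 3 shows that such a scale exists.

Each flat node $i$ with $c_i\ge\delta$ forms a *single pool*, worth $r_p=\hat h_i(0,x_i^{(t)})$ in slot $t$. The other flat and slow nodes of a class form a *shared pool*, worth $r_p=v_i(z^{(t)})$. Members of shared pools have $c_i<\delta$. There are at most $G$ pools. Pool $p$ has total spare capacity $c_p$ and a counter $Y_p$, initially zero. Its price is $\gamma_p=Y_p/V$.

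**Planning.** Time is divided into *blocks* of $H$ slots. At the start of a block, each steep node gets a planned queue $\tilde Q_i=U_i$, which then follows (1) under the plan's decisions. In each slot the plan does one of three things:

- assigns the task to a steep node with $\tilde Q_i<m$, earning $\hat h_i(\tilde Q_i,x_i)$;
- makes a request to a pool $p$, earning $r_p$ and paying $\gamma_p$;
- discards the task.

The plan maximizes expected earnings minus payments over the block, by backward induction. It makes a request only if $r_p>\gamma_p$, and it does not look at the channels of shared pools. Its optimal value $\Phi(\mathbf u,\boldsymbol\gamma)$ depends on the initial queues only through $\mathbf u=(\min(U_i,N))_{i\text{ steep}}$, because a node with $U_i\ge N$ cannot be used in the block.

If more than $CmN/\varepsilon$ steep nodes have $U_i<N$, the block is skipped and its tasks are discarded. Otherwise the dynamic program has constant size. After a block with $A_p$ requests to pool $p$, set
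$$Y_p\leftarrow(Y_p+A_p-c_pH)^+. \tag{6}$$

**Execution.** A steep node whose debt is positive at the start of a block is *locked* until its debt is zero. Assignments to locked nodes are cancelled, and the other assignments are executed.

Time is also divided into *windows* of $W$ slots. At the start of a window, old credits expire, and each pooled node gets one credit per token it produced in the previous window. A node is *usable* if it holds a credit and, in case it is slow, has $\bar Q_i=0$. A request is served by a usable node of the pool, which spends one credit. In a shared pool, that node's channel must also be best for $z^{(t)}$. If there is no such node, the request is cancelled.

Cancelled tasks are discarded. They still count in $\tilde Q_i$ and $A_p$.

> **Algorithm 1: Lookahead with Priced Pools**
> 1. Trim the classes, choose the scale, form the pools and draw the shadow queues.
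> 2. **For** $t=1,2,\dots$ **do** steps 3–6.
> 3. If a window starts, renew the credits.
> 4. If a block starts, lock the indebted steep nodes and compute the plan.
> 5. Observe the contexts. Execute or cancel the plan's decision.
> 6. Update $U_i,D_i,\tilde Q_i$ and the locks. If a block ends, apply (6).

### 4.2 Theoretical Guarantees

**Theorem 1.** *Under (3), Algorithm 1 satisfies, for every $T$,*
$$\mathbb E\sum_{t=1}^Ty^{(t)}\ge\big(\mathrm{OPT}-O(\varepsilon)\big)T-2B .$$
*It never sends a task to a queue longer than $B$. Preprocessing takes a constant times $K$ operations. Each slot takes $O(K)$ operations plus a constant.*

Even the transient term $2B$ is independent of $K$ and of all rates. The next statement gives a relative guarantee, which remains meaningful when $\mathrm{OPT}$ is tiny.

**Corollary 1.** *Suppose that there are no contexts and the rules $h_i$ are known. After sorting the nodes, a policy with the same form of running time achieves long-term average happiness at least $(1-O(\varepsilon))\,\mathrm{OPT}$.*

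Finally, the feedback rules need not be known.

**Theorem 2.** *There is a policy that accesses the rules $h_i$ only through the feedback bits, has the running time of Theorem 1, and satisfies, for every $T$,*
$$\mathbb E\sum_{t=1}^Ty^{(t)}\ge\big(\mathrm{OPT}-O(\varepsilon)\big)T-B'K^3,$$
*where $B'$ is a constant.*

## 5. Examples

The constants in (5) are far too large for simulation. Instead we give two exact examples, both with $K=2$, no contexts and no local traffic.

*The myopic policy can lose almost everything.* Fix $0<\eta<1/2$ and take logit rules with $b_1=b_2=1$. Node 1 has $\mu_1=1$ and $h_1(0)=\eta$, so it is always empty. Node 2 has $\mu_2=1-\eta$ and $h_2(0)=1-\eta$. Using node 2 exactly when it is empty shows that $\mathrm{OPT}\ge(1-\eta)^2$.

Let $q^*$ be the least $q$ with $h_2(q)\le\eta$. While $Q_2<q^*$, the myopic policy chooses node 2, so $Q_2$ cannot fall and rises with probability $\eta$. Eventually $Q_2\ge q^*-1$ forever. The long-term happiness is therefore at most $h_2(q^*-1)\le e\eta$. As $\eta\to0$, this tends to $0$ while $\mathrm{OPT}$ tends to $1$, although the policy has zero per-slot regret.

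*Whittle's relaxation is not tight.* Let $\mu_1=\mu_2=1/2$ and $h_i(q)=\mathbb 1\{q=0\}$. Each node alone can accept happy tasks at rate $1/2$. If the limit of one task per slot is imposed only on average, the value is therefore $1$. But in any three consecutive slots, with probability $1/16$ there is no service in the first two. One of the three tasks is then unhappy, so $\mathrm{OPT}\le47/48$.

## 6. Conclusions

Long-term happiness can be approximated to any accuracy in time linear in the number of nodes, however slowly the queues mix, and one-bit feedback suffices to learn such a policy. This is a complexity result: the dependence on $\varepsilon$ and $\nu$ is not practical. We have assumed known traffic rates and observed queues. Condition (2) is used only in Lemma 3, and we have not proved the theorem for arbitrary nonincreasing rules.

## 7. Appendix

### 7.1 Estimates for one queue

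We drop the node index. A *free queue* follows (1) and receives no offloaded tasks.

**Lemma 1.**

(a) *From any start, a free queue spends at most $k^2/\mu$ slots in $\{1,\dots,k\}$ in expectation before hitting $0$.*

(b) *If $\mu\ge1/m$, a free queue started at or below $r$ avoids $0$ for $n$ steps with probability at most $\psi_m(r,n)$.*

(c) *The number of tokens in $W$ consecutive slots has mean $cW$ and variance at most $3cW^{3/2}$.*

(d) *Under any policy, the expected number of tasks that join the node at length at most $q$ during the first $T$ slots is at most $cT+\sqrt T+q+1$.*

*Proof.* A free queue stopped at $0$ is a supermartingale. From $r\le k$ it therefore reaches $k$ before $0$ with probability at most $r/k$. At each visit to $j$, it steps down and reaches $0$ before returning to $j$ with probability at least $\mu/j$. So the expected number of visits to $j$ is at most $j/\mu$, which gives (a).

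A path that avoids $0$ for $n$ steps either reaches level $k$ or higher, or spends $n$ slots in $\{1,\dots,k\}$. Markov's inequality and (a) give (b).

Start a shadow queue at $0$. Let $U_n$ be its length and $S_n$ its token count after $n$ steps. Then $S_n=U_n-\sum_{s\le n}\Delta^{(s)}$. Also $\mathbb EU_n^2\le n$, because $\mathbb E(u+\Delta)^2\le u^2+1$ for $u\ge0$. Hence
$$\mathbb ES_n\le cn+\sqrt n. \tag{7}$$
Every token leaves $U=0$. By (7), the covariance between the token indicator of one slot and the token count of the next $n$ slots is at most $c\sqrt n$. Summing over the slots gives (c).

For (d), consider the last task counted. The queue it joins is at least the number of earlier tasks plus the sum of earlier increments. So the count is at most
$$q+1+\max_{0\le n\le T}\Big(-\sum_{s\le n}\Delta^{(s)}\Big)=q+1+S_T ,$$
and (7) applies. ∎

A policy can simulate nodes that it does not have. Since $h_i\to0$, part (d) shows that deleting node $i$ lowers $\mathrm{OPT}$ by at most $c_i\max_xh_i(0,x)$.

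### 7.2 Short queues decorrelate

**Lemma 2.** *Take any set of nodes with $\mu_i\ge1/m$, and let $F$ be a function of the variables $\min(U_i^{(t+n)},N)$. Suppose that $\theta=\sqrt{2mN^3\psi_m(N,2n)}\le1$. Then every bounded $Z$ determined by the history before slot $t$ satisfies*
$$|\operatorname{Cov}(Z,F)|\le\theta\operatorname{sd}(Z)\operatorname{sd}(F).$$

*Proof.* First consider one node. Assume $\lambda>0$, since otherwise $U\equiv0$. Its transition kernel $P$ is reversible with respect to $\pi$, and all moments below are taken under $\pi$.

Let $e_q(u)=\mathbb 1\{u>q\}$. A function of $\min(u,N)$ has the form $f=f(0)+\sum_{q<N}d_qe_q$. For consecutive stationary states $U,U'$,
$$2\lambda\pi(q)d_q^2\le\mathbb E\big(f(U')-f(U)\big)^2\le4\operatorname{Var}f. \tag{8}$$

Let $k_s(u,q)$ be the probability of moving from $u$ to $q$ in $s$ steps without a token. Forbidding tokens only removes holding probability at $0$, so $\pi(u)k_s(u,q)=\pi(q)k_s(q,u)$.

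Copies started at $u$ and $u+1$ with common increments stay one apart until the first token of the lower copy, and then merge. Thus $P^se_q(u+1)-P^se_q(u)=k_s(u,q)$, that is,
$$P^se_q=P^se_q(0)+\sum_{u\ge0}k_s(u,q)\,e_u .$$
For $q<N$ we also have
$$\operatorname{Cov}(e_q,e_u)=\big(1-\rho^{\min(q,u)+1}\big)\rho^{\max(q,u)+1}\le N\rho\,\pi(u).$$
Using reversibility twice,
$$\operatorname{Var}(P^ne_q)=\operatorname{Cov}(e_q,P^{2n}e_q)\le N\rho\,\pi(q)\sum_uk_{2n}(q,u)\le Nm\lambda\,\pi(q)\,\psi_m(N,2n).$$
The last step uses $\rho\le m\lambda$ and Lemma 1(b), since having no token from $q$ is the same as avoiding $0$ from $q+1$. Together with (8),
$$\operatorname{sd}(P^nf)\le\sum_{q<N}|d_q|\operatorname{sd}(P^ne_q)\le\theta\operatorname{sd}(f).$$

For several nodes we tensorize, as in [17]. Write $F=\sum_SF_S$, where $F_S$ lies in the tensor product over $i\in S$ of the mean-zero functions of $\min(U_i,N)$. The operator $\bigotimes_iP_i^n$ keeps these components orthogonal, and it multiplies the norm of $F_S$ by at most $\theta^{|S|}$. So the conditional expectation of $F$ given the history, including $U^{(t)}$, has standard deviation at most $\theta\operatorname{sd}(F)$. The Cauchy–Schwarz inequality finishes the proof. ∎

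### 7.3 Comparison with the optimum

**Lemma 3.** *At some scale, the unlabeled nodes have total spare capacity at most $\varepsilon$.*

*Proof.* Suppose that node $i$ is unlabeled at scale $m_j$, and let $M=M(m_j)$. It is not slow, so $\mu_i\ge1/M\ge1/m_{j+1}$. It is not flat, so (3) gives a context $x'$ with $h_i(M,x')<h_i(0,x')-\varepsilon$. Hence $g_i(M,x')<1-\varepsilon$.

By (2), $h_i(k_0M,x)\le\varepsilon$ for every $x$. The node therefore meets the condition for being steep at every later scale. So each node is unlabeled at one scale at most. There are $\lceil C/\varepsilon\rceil$ scales, and the total spare capacity is at most $C$. ∎

**Lemma 4.** *There are functions $R^*,A_p^*$ with values in $[0,H]$ such that*
$$\Phi(\mathbf u,\boldsymbol\gamma)\ge R^*(\mathbf u)-\sum_p\gamma_pA_p^*(\mathbf u)\qquad\text{for all possible }\mathbf u\text{ and all }\boldsymbol\gamma\ge0,$$
*and, for stationary $\mathbf u$,*
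$$\mathbb ER^*\ge H\big(\mathrm{OPT}-O(\varepsilon)\big),\qquad\mathbb EA_p^*\le H(c_p+\varepsilon/G).$$

*Proof.* We first show that trimming costs at most $4\varepsilon$. Run any policy on a simulation in which all nodes of the trimmed classes are replaced by fictitious copies. When it sends a type-$z$ task into such a class, use a kept node of that class that produced a token in the previous slot and whose channel is best for $z$. By (4), this node is empty. After the first slot, no such node exists with probability at most $\prod_i(1-\nu c_i)\le e^{-\nu n_1}\le\varepsilon$. The simulated happiness is at most $v_i(z)+2\varepsilon$, and the real happiness is at least $v_i(z)-\varepsilon$.

Consequently, some policy on the kept nodes has average happiness at least $\mathrm{OPT}-5\varepsilon$ over arbitrarily long horizons $T$ divisible by $H$. Choose $q_0$ with $h_i(q_0,x)\le\varepsilon$ for all $i,x$. Run this policy alongside the shadow queues, and select one of its $T/H$ blocks uniformly at random. The initial vector $\mathbf u$ of this block has the stationary law.

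Once $U_i$ has visited $0$, we have $Q_i\ge U_i$ forever. For large $T$, this holds for all nodes at the start of the selected block with probability at least $1-\varepsilon$. If it fails, let the plan discard everything. Otherwise form a plan as follows:

- copy the assignments to steep nodes with $Q_i<m$;
- turn the assignments to pooled nodes with $Q_i\le q_0$ into requests to their pools;
- discard all other tasks.

Then $\tilde Q_i\le Q_i$ throughout the block, so the plan is feasible. Each retained task earns at least its true happiness probability minus $2\varepsilon$. A discarded task had happiness probability at most $3\varepsilon$, unless it joined an unlabeled node at length at most $q_0$. By Lemma 1(d), the latter tasks have rate at most $2\varepsilon$ for large $T$. For the same reason, requests to pool $p$ have rate at most $c_p+\varepsilon/G$.

Let $R^*(\mathbf u)$ and $A_p^*(\mathbf u)$ be this plan's expected earnings and numbers of requests, given $\mathbf u$. The two expectation bounds follow. The plan uses more information than the dynamic program does, but future contexts and increments are independent of that information. By backward induction, its expected net value given $\mathbf u$ is at most $\Phi(\mathbf u,\boldsymbol\gamma)$ for every $\boldsymbol\gamma$. ∎

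### 7.4 Proof of Theorem 1

**Planned earnings.** Requests to $p$ occur only when $Y_p<V$. Hence $Y_p\le V+H\le2V$ and $0\le\gamma_p\le2$. Summing (6) shows that
$$\text{pool }p\text{ receives at most }c_pW+2V\text{ requests in any window.} \tag{9}$$

Index the blocks by $b$. Let $R_b$ be the planned earnings before payments, and let $\Psi_b=\sum_pY_{p,b}^2/(2V)$. By (6) and (5),
$$\Psi_{b+1}-\Psi_b\le\sum_p\gamma_{p,b}(A_{p,b}-c_pH)+\frac{(1+C)^2H^2}{2V}\le\sum_p\gamma_{p,b}(A_{p,b}-c_pH)+\varepsilon H .$$
A steep node has $\Pr[U_i<N]\le N(1-\rho_i)\le Nmc_i$. By Markov's inequality, a block is skipped with probability at most $\varepsilon$. Since $\Phi\le H$, Lemma 4 gives
$$\mathbb E[R_b-\Psi_{b+1}+\Psi_b]\ge\mathbb ER^*-\sum_p\mathbb E\big[\gamma_{p,b}\big(A_p^*(\mathbf u_b)-c_pH\big)\big]-2\varepsilon H. \tag{10}$$

Set $\gamma_{p,b}=0$ for $b\le0$. Each term of the sum in (10) equals
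$$\mathbb E\gamma_{p,b}\cdot(\mathbb EA_p^*-c_pH)+\operatorname{Cov}\big(\gamma_{p,b-L},A_p^*(\mathbf u_b)\big)+\mathbb E\big[(\gamma_{p,b}-\gamma_{p,b-L})(A_p^*(\mathbf u_b)-\mathbb EA_p^*)\big].$$
The first part is at most $2\varepsilon H/G$ by Lemma 4. The second is at most $\varepsilon H/G$ by Lemma 2 with $n=LH$ and by (5). The third is at most $\varepsilon H/G$, because
$$|\gamma_{p,b}-\gamma_{p,b-L}|\le L(1+C)H/V\le\varepsilon/G .$$
Now sum (10), using $\Psi_1=0$ and $\Psi_b\ge0$. Over any initial sequence of whole blocks, the expected planned earnings per slot are at least $\mathrm{OPT}-O(\varepsilon)$.

**Executed decisions.** We show that each executed decision has $\bar Q_i\le M$, and that $h_i(\bar Q_i,x_i)$ is at least its planned earnings minus $4\varepsilon$.

Consider an unlocked steep node. At the start of the block, or when it was unlocked, it had $\bar Q_i=U_i\le\tilde Q_i$. Both queues have received the same tasks since then, so $\bar Q_i\le\tilde Q_i<m$ at execution. The claim follows from (3). This also shows that steep nodes always have $D_i\le m$.

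A slow node is used only at $\bar Q_i=0$ and with a best channel, so the claim again follows from (3).

A flat node with a credit produced a token in the previous window, so $U_i\le2W$. Its debt is the maximum, over intervals ending at the present, of tasks received minus tokens produced. The first two windows meeting such an interval contain at most $2W$ tasks. The tasks of every later window are covered by the tokens of the preceding window, which lies inside the interval. Thus $D_i\le2W$ and $\bar Q_i\le4W\le M$. Flatness and (3) give
$$h_i(\bar Q_i,x_i)\ge\hat h_i(0,x_i)-4\varepsilon\ge r_p-4\varepsilon .$$

**Cancelled assignments.** While node $i$ is locked, $\bar Q_i$ is a free queue, and the lock ends no later than its first visit to $0$. A cancellation requires $U_i\le\tilde Q_i<m$, hence $1\le\bar Q_i\le2m$. By Lemma 1(a), each lock causes at most $4m^3$ cancellations in expectation, given the history at its start.

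A newly locked node received a task in the block just ended. At most $\ell$ nodes received one in the last $\ell$ slots. For any other newly locked node, the free queue started just after its last task, at height at most $m$, avoided $0$ for $\ell$ steps. For the task of any fixed slot, this has probability at most $\psi_m(m,\ell)$ by Lemma 1(b). By (5), the expected number of cancellations due to one block's new locks is at most
$$4m^3\big(\ell+H\psi_m(m,\ell)\big)\le\varepsilon H .$$

**Cancelled requests.** Fix $j\ge1$ and consider the requests of window $j+1$. Let $S_p$ be the number of tokens of pool $p$ in window $j$. Let $S_{\max}$ be the largest token count in that window among members of shared pools, or $0$ if there are none. Lemma 1(c) and independence give
$$\mathbb E|S_p-c_pW|\le\sqrt{3C}\,W^{3/4},\qquad\mathbb ES_{\max}\le\delta W+\sqrt{3C}\,W^{3/4}. \tag{11}$$
For the second bound, the largest deviation from the mean is at most the square root of the sum of squared deviations.

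Call a slow node's token in window $j$ *bad* if the node has an earlier token in windows $j-1,j$, or a later nonzero increment in windows $j,j+1$. Let $E_p$ count the bad tokens of pool $p$. Each bad token belongs to a pair of slots $s<s'$ in these three windows with a token at $s$ and a nonzero increment at $s'$. There are at most $9W^2/2$ pairs. Each occurs with probability at most $2c_i/M$ and accounts for at most two tokens. Therefore
$$\sum_p\mathbb EE_p\le18CW^2/M\le\varepsilon W. \tag{12}$$

Call a credit *good* unless it comes from a bad token. The holder of a good credit is usable. This is immediate for a flat node. A slow holder had no credit in window $j$, has $\bar Q_i=0$ after its token by (4), and stays there until it spends its only credit.

Consider a shared pool. While at least $n_1$ of its nodes hold good credits, a request fails with conditional probability at most $(1-\nu)^{n_1}\le\varepsilon$, because the plan does not look at their channels. Over all pools, this causes at most $\varepsilon W$ expected cancellations.

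Once fewer than $n_1$ nodes hold good credits, at least $S_p-E_p-n_1S_{\max}$ requests have been served. By (9), the number of remaining requests is at most
$$2V+|S_p-c_pW|+E_p+n_1S_{\max}.$$
A single pool fails only after spending all its credits, so it has at most $2V+|S_p-c_pW|$ cancellations.

There are at most $G$ pools, of which at most $J$ are shared. By (11), (12) and (5), the expected number of cancellations in the window is at most
$$2\varepsilon W+Jn_1\delta W+2GV+(G+Jn_1)\sqrt{3C}\,W^{3/4}\le4\varepsilon W .$$

**Total.** A cancellation loses at most $1$. The first window and a final incomplete window lose at most $2W\le2B$ together. Combining the four parts,
$$\mathbb E\sum_{t\le T:\,I_t\ne0}h_{I_t}\big(\bar Q_{I_t}^{(t)},x_{I_t}^{(t)}\big)\ge\big(\mathrm{OPT}-O(\varepsilon)\big)T-2B. \tag{13}$$
Since $Q_i\le\bar Q_i$, this proves the happiness bound. The bound on the queues joined was shown above. The running time follows because each node needs $O(1)$ updates per slot and the dynamic program has constant size. ∎

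### 7.5 Proof of Corollary 1

Let
$$\Gamma=\max\Big\{\sum_ih_i(0)s_i:\ 0\le s_i\le c_i,\ \sum_is_i\le1\Big\}.$$
It can be computed by sorting, and we may assume $\Gamma>0$. Take a maximizer $(s_i)$. After each of its tokens, let node $i$ volunteer for the next slot with probability $s_i/(2c_i)$, and offload when there is exactly one volunteer. Node $i$ is the only volunteer with probability at least $s_i/4$, and it is then empty by (4). Hence $\mathrm{OPT}\ge\Gamma/4$.

Let $\mathcal J=\{i:h_i(0)>\Gamma/\varepsilon\}$. The definition of $\Gamma$ forces $\sum_{i\in\mathcal J}c_i\le\varepsilon$. If $\mathrm{OPT}'$ is the optimum without $\mathcal J$, then the remark after Lemma 1 gives
$$\mathrm{OPT}\le\mathrm{OPT}'+\sum_{i\in\mathcal J}c_ih_i(0).$$

Run Algorithm 1 on the other nodes, with the rules multiplied by $\varepsilon/\Gamma$ and with accuracy $\varepsilon^2$. By (13), it earns at least $\mathrm{OPT}'-O(\varepsilon)\Gamma$ per slot in the long run. Whenever a node of $\mathcal J$ has just produced a token, divert the next task to one such node. Let Algorithm 1 update its variables as if no diversion had occurred, so its $\bar Q_i$ remain upper bounds.

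Diversions have probability at most $\varepsilon$ and are independent of Algorithm 1, which therefore keeps a fraction $1-\varepsilon$ of the left side of (13). Each $i\in\mathcal J$ earns at rate at least $(1-\varepsilon)c_ih_i(0)$. The total is at least $(1-\varepsilon)\mathrm{OPT}-O(\varepsilon)\Gamma$, and $\Gamma\le4\,\mathrm{OPT}$. ∎

### 7.6 Proof of Theorem 2

**Two reductions.** Delete the nodes with $c_i<\varepsilon/K$. This lowers $\mathrm{OPT}$ by at most $\varepsilon$.

Call a node *rapid* if $\mu_i>1-\varepsilon$, so that $c_i>1-2\varepsilon$. For rapid nodes, replace $h_i(q,x)$ by $0$ when $q\ge1$. The new rules satisfy (2) and are at most the true ones. This lowers $\mathrm{OPT}$ by at most $2\varepsilon$. To see it, redirect every task meant for a rapid node to the rapid node with the largest $h_i(0,x_i^{(t)})$, provided that this node has just produced a token, and otherwise discard it. By (4), the node is then empty.

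**Estimation.** Treat the nodes one after another. For each context $x$ and each $q\le B$ (only $q=0$ for a rapid node), collect
$$s=\big\lceil\varepsilon^{-2}\ln\big(2K(B+1)\nu^{-2}/\varepsilon\big)\big\rceil$$
bits by repeating the following trial. Wait until $Q_i=0$. In each of the next $q$ slots, offload to $i$ with probability $1/2$. If the queue then has length $q$ and the context is $x$, offload once more and record the bit. All other tasks are discarded. By Hoeffding's inequality, the empirical means satisfy (3) with probability at least $1-\varepsilon$.

Each of the $q$ slots raises the queue by exactly one with probability $(1-\mu_i)/2$. So a trial succeeds with probability at least $(\varepsilon/2)^B\nu^2$. It ends with $Q_i\le2B+2$. A free queue empties from length $r$ in expected time $r/c_i\le rK/\varepsilon$. Before its turn, node $i$ is a free queue started empty, with mean at most $\lambda_i/c_i\le K/\varepsilon$, and the start of its turn is independent of its increments. Its first wait therefore has mean at most $(K/\varepsilon)^2$. Altogether, the expected length $\tau$ of this phase is at most a constant times $K^3$.

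**Restart.** At the end of estimation, draw fresh stationary shadow queues. Then discard all tasks for
$$\tau'=\Big\lceil\varepsilon^{-1}\sum_iQ_i/c_i\Big\rceil$$
slots, where $Q_i$ are the queue lengths at that moment. After its turn, each node ran freely for a time independent of its increments. So $\mathbb EQ_i\le2B+2+K/\varepsilon$, and $\mathbb E\tau'$ is at most a constant times $K^3$. By Markov's inequality, with conditional probability at least $1-\varepsilon$, every real queue hits $0$ during these slots. It then satisfies $Q_i\le U_i$.

Now start Algorithm 1 with these shadow queues and zero debts. Given the estimation phase, the starting time is fixed and the shadow queues are stationary and independent. Hence (13) holds whenever (3) does. The algorithm's decisions depend only on its own variables, the contexts and the increments. On the event above, $Q_i\le\bar Q_i$ from then on. The two failure events cost at most $2\varepsilon T$, and the two initial phases cost at most $\mathbb E(\tau+\tau')$. ∎
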